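# A direct proof of the stopping bound for the dual fast gradient method under affine constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

A strongly convex function is minimized under affine constraints by running the fast gradient method on the dual problem and averaging the primal responses. Anikin, Gasnikov, Dvurechensky, Tyurin and Chernov bounded the number of iterations needed to make the duality gap and the constraint residual small. We prove their theorem, for the same method and stopping rule, by expanding two squares and taking one sum. The proof uses neither a smoothness theorem for the dual function nor a convergence theorem for the method. The resulting iteration bound is smaller than theirs and is exact to within one iteration.

**Keywords:** fast gradient method, dual problem, Lagrangian, strong convexity, primal recovery, excessive gap.

## 1. Introduction

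This note gives a short, self-contained proof of the main result of [1], Theorem 2, on recovering a primal solution from the fast gradient method (FGM) applied to the dual problem. The proof in [1] has three layers, as do the proofs of the closely related results of Chernov, Dvurechensky and Gasnikov [2] and of Necoara and Patrascu [3].

1. The dual function has a Lipschitz gradient, by Nesterov's theorem [4].
2. The FGM satisfies a general inequality with a free comparison point. In [1] this comes from Allen-Zhu and Orecchia [5].
3. That inequality is translated into primal terms. In [1, 2] this takes a minimization over an auxiliary bounded set and strong duality, and in [1] also a bound on the iterates.

We work with the Lagrangian throughout. One line replaces the first layer. The second is replaced by a one-step inequality that has no comparison point and already contains the primal objective. Summing it shows that the duality gap is never positive, so the third layer reduces to the Cauchy–Schwarz inequality.

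The contribution is this shortened derivation, and its ingredients have precedents. The summed inequality (7) is an excessive gap condition in the sense of Nesterov [6], a technique that Tran-Dinh and Cevher [7] developed for affine constraints. The closest short argument is that of Peña [8, Lemma 1]. He assumes a Lipschitz gradient and proves by induction an analogue of (7), with the convex conjugate in place of the primal objective. Related certificates for general first-order methods are studied by Grimmer and Wang [9]. Inequality (5) is the usual descent inequality, and our proof of it specializes the classical duality between strong convexity and smoothness. The constant 8 in the final bound appears already in [2].

Section 2 contains the whole proof of the main theorem, followed by an example showing that the bound is sharp. Section 3 is not needed for that proof. It applies the same computation to Theorem 1 of [1], where the gradient is Lipschitz only on a ball. The restart scheme at the end of [1] is not considered.

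## 2. Primal-duality of the fast gradient method via the Lagrangian

Consider the problem
$$g(x)\to\min_{Ax=b,\ x\in Q},\tag{1}$$
where $Q$ is convex, $A\ne0$, and $g$ is 1-strongly convex on $Q$ in the $p$-norm:
$$g(tx+(1-t)v)\le tg(x)+(1-t)g(v)-\tfrac12t(1-t)\|x-v\|_p^2,\qquad x,v\in Q,\ t\in[0,1].$$
The dual problem is
$$F(y)=\max_{x\in Q}\ell(x,y)\to\min_y,\qquad \ell(x,y)=\langle y,b-Ax\rangle-g(x).\tag{2}$$
The function $F$ is convex, being a maximum of affine functions. As in [1], $x(y)$ is the maximizer in (2), $y_*$ is a solution of (2), and
$$R=\|y_*\|_2,\qquad L=\max_{\|x\|_p\le1}\|Ax\|_2^2 .$$

Put
$$\alpha_k=\frac{k+1}{2L},\qquad \tau_k=\frac{2}{k+1},\qquad S_N=\sum_{k=1}^N\alpha_k=\frac{N(N+3)}{4L}.$$
The FGM starts from $y^0=z^0=0$ and performs, for $k=1,2,\dots$,
$$\boxed{\begin{aligned}
&1.\ \ u^k=\tau_kz^{k-1}+(1-\tau_k)y^{k-1},\qquad v^k=x(u^k),\qquad s^k=b-Av^k;\\
&2.\ \ y^k=u^k-s^k/L;\\
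&3.\ \ z^k=z^{k-1}-\alpha_ks^k.
\end{aligned}}$$
The affine function $\ell(v^k,\cdot)$ lies below $F$ and touches it at $u^k$, so its slope $s^k$ is the gradient $\nabla F(u^k)$ used in [1]. After $N\ge1$ iterations the method outputs the convex combinations
$$x^N=\frac1{S_N}\sum_{k=1}^N\alpha_kv^k,\qquad 
\tilde y^N=\frac1{N(N+3)}\Big(\sum_{k=1}^{N-1}y^k+(N+1)^2y^N\Big).\tag{3}$$
It stops as soon as
$$F(\tilde y^N)+g(x^N)\le\varepsilon,\qquad \|Ax^N-b\|_2\le\tilde\varepsilon,\tag{4}$$
where $\varepsilon,\tilde\varepsilon>0$.

These are the method, outputs and stopping rule of [1]. We have only shifted the index of $\tau_k$ and given the points where the gradient is evaluated their own letter $u^k$. Theorem 2 of [1] asserts that the method stops within
$$\max\Big\{\sqrt{18LR^2/\varepsilon},\ \sqrt{18LR/\tilde\varepsilon}\Big\}$$
iterations. Since (3) requires $N\ge1$, an iteration bound smaller than 1 is read as 1, both there and below.

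**The step in $y$.** Fix $u$, and let $v=x(u)$ and $s=b-Av$. For every $x\in Q$,
$$F(u)-\ell(x,u)\ \ge\ \frac12\|x-v\|_p^2\ \ge\ \frac1{2L}\|s-(b-Ax)\|_2^2\ \ge\ \frac1{2L}\|s\|_2^2-\frac1L\langle s,b-Ax\rangle .$$
For the first inequality, apply strong convexity to $\ell(v,u)\ge\ell(tx+(1-t)v,u)$, divide by $t$, and let $t\to0$. The second is the definition of $L$, because $s-(b-Ax)=A(x-v)$. The third drops a square. Since $\ell(x,u)-\frac1L\langle s,b-Ax\rangle=\ell(x,u-s/L)$, maximizing over $x$ gives
$$F(u-s/L)\le F(u)-\frac1{2L}\|s\|_2^2.\tag{5}$$

**The step in $z$.** As $\ell(v^k,\cdot)$ is affine and lies below $F$, inequality (5) gives
$$F(y^k)+\frac1{2L}\|s^k\|_2^2\ \le\ \ell(v^k,u^k)\ \le\ (1-\tau_k)F(y^{k-1})+\tau_k\big(\langle z^{k-1},s^k\rangle-g(v^k)\big).$$
Multiply by $\alpha_k/\tau_k=L\alpha_k^2=(k+1)^2/(4L)$:
$$\begin{aligned}
\frac{(k+1)^2}{4L}F(y^k)-\frac{k^2-1}{4L}F(y^{k-1})+\alpha_kg(v^k)
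&\le\alpha_k\langle z^{k-1},s^k\rangle-\frac{\alpha_k^2}2\|s^k\|_2^2\\
&=\frac12\|z^{k-1}\|_2^2-\frac12\|z^k\|_2^2 .
\end{aligned}\tag{6}$$

**Summation.** Add (6) over $k=1,\dots,N$:
$$\frac1{4L}\Big(\sum_{k=1}^{N-1}F(y^k)+(N+1)^2F(y^N)\Big)+\sum_{k=1}^N\alpha_kg(v^k)\le-\frac12\|z^N\|_2^2 .$$
By (3) and convexity, the left side is at least $S_N\big(F(\tilde y^N)+g(x^N)\big)$. On the right, $z^N=-\sum_{k=1}^N\alpha_ks^k=S_N(Ax^N-b)$. Hence
$$F(\tilde y^N)+g(x^N)\le-\frac{S_N}2\|Ax^N-b\|_2^2.\tag{7}$$
On the other hand, $F(\tilde y^N)\ge F(y_*)\ge\ell(x^N,y_*)$, so
$$F(\tilde y^N)+g(x^N)\ \ge\ F(y_*)+g(x^N)\ \ge\ -R\|Ax^N-b\|_2.\tag{8}$$
Comparing (7) and (8) gives $\|Ax^N-b\|_2\le2R/S_N$. Since $N(N+3)\ge(N+1)^2$, both conditions (4) hold at $N=\max\{1,\lfloor\sqrt{8LR/\tilde\varepsilon}\rfloor\}$. This proves the following statement, which contains Theorem 2 of [1].

**Theorem 1.** *For every $N\ge1$, the points (3) satisfy*
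$$F(\tilde y^N)+g(x^N)\le0,\qquad \|Ax^N-b\|_2\le\frac{8LR}{N(N+3)}.\tag{9}$$
*In particular, for any $\varepsilon,\tilde\varepsilon>0$, the FGM with stopping rule (4) makes at most*
$$\sqrt{8LR/\tilde\varepsilon}$$
*iterations.*

**Remark 1 (the objective value).** The estimate of $|g(x^N)-g(x_*)|$ that accompanies the theorem in [1] also follows. Every feasible $x$ satisfies $g(x)=-\ell(x,y_*)\ge-F(y_*)$. At $u=y_*$, inequality (5) forces $s=0$. Thus $x_*=x(y_*)$ is feasible and $g(x_*)=-F(y_*)$, so $x_*$ solves (1). Now (8) and (9) give
$$-\frac{8LR^2}{N(N+3)}\le g(x^N)-g(x_*)\le0 .$$

**Remark 2 (sharpness).** Fix $L,R>0$ and $N\ge1$, and put $c=8LR/(N^2+5N+2)$. Take the one-dimensional problem
$$A=\sqrt L,\qquad b=0,\qquad Q=\big[-c/\sqrt L,\ c/\sqrt L\big],\qquad g(x)=\tfrac12x^2-\sqrt L\,Rx .$$
Here $y_*=R$, and $Ax(u)=c$ whenever $u\le R-c/L$. Induction on $k=1,\dots,N$ gives
$$u^k=\frac{c(k-1)(k+6)}{8L}\le R-\frac cL,\qquad y^k=\frac{c(k^2+5k+2)}{8L},\qquad z^k=\frac{ck(k+3)}{4L}.$$
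Therefore $|Ax^k-b|=c$ for all $k\le N$.

Let $N_0$ be the least positive integer with $N_0(N_0+3)\ge8LR/\tilde\varepsilon$. By (9), the method always stops within $N_0$ iterations. If $N_0\ge3$, take $N=N_0-2$ in the example. Then
$$N^2+5N+2<(N_0-1)(N_0+2)<8LR/\tilde\varepsilon,$$
so $c>\tilde\varepsilon$, and the method needs at least $N_0-1$ iterations.

## 3. Application to a function whose gradient is Lipschitz on a ball

Let $f$ be a differentiable convex function on $\mathbb R^m$ with a minimizer $y_*$ and minimum value $f_*$. Place the origin at the starting point, and put $R=\|y_*\|_2$ and $B=\{y:\|y-y_*\|_2\le R\}$. Assume that $\nabla f$ is $L$-Lipschitz on $B$. Run the FGM with $s^k=\nabla f(u^k)$, and write
$$\ell_k(y)=f(u^k)+\langle s^k,y-u^k\rangle .$$

We first check that a gradient step cannot leave $B$. This could be deduced from the Baillon–Haddad theorem for convex sets [10], but a reflection gives it directly. Let $u\in B$ and $s=\nabla f(u)$. We may assume $s\ne0$. Whenever $u-ts\in B$, integration along the segment gives
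$$f(u-ts)\le f(u)-t\,(1-Lt/2)\,\|s\|_2^2.\tag{10}$$
Choose $t=2\langle s,u-y_*\rangle/\|s\|_2^2$, which is positive because $\langle s,u-y_*\rangle\ge f(u)-f_*>0$. The points $u-ts$ and $u$ are equidistant from $y_*$, so (10) applies and
$$t\,(1-Lt/2)\,\|s\|_2^2\le f(u)-f_*\le\tfrac t2\|s\|_2^2 .$$
Hence $t\ge1/L$. The point $u-s/L$ therefore lies between $u$ and $u-ts$, and so in $B$. Applying (10) with step $1/L$ gives (5) for $f$ at every $u\in B$.

Now suppose that $y^k,z^k\in B$ for all $k<N$, which is true for $N=1$. Then $u^k,y^k\in B$ for $1\le k\le N$. The derivation of (6) used only (5) and an affine minorant with slope $s^k$ that is exact at $u^k$. It thus holds with $f$, $\ell_k$ and $-\ell_k(0)$ in place of $F$, $\ell(v^k,\cdot)$ and $g(v^k)$. Summing as before and using $z^N=-\sum_{k=1}^N\alpha_ks^k$, we obtain for every $y$
$$S_Nf(\tilde y^N)\le\sum_{k=1}^N\alpha_k\ell_k(0)-\frac12\|z^N\|_2^2=\sum_{k=1}^N\alpha_k\ell_k(y)+\frac12\|y\|_2^2-\frac12\|y-z^N\|_2^2 .$$
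At $y=y_*$ we have $\ell_k(y_*)\le f_*$, so
$$0\le S_N\big(f(\tilde y^N)-f_*\big)\le\frac12R^2-\frac12\|z^N-y_*\|_2^2 .$$
Thus $z^N\in B$, which completes the induction. The last two displays now give Theorem 1 of [1].

**Theorem 2.** *If $\nabla f$ is $L$-Lipschitz on $B$, then all the points $u^k,y^k,z^k$ lie in $B$. Moreover, for every $N\ge1$,*
$$f(\tilde y^N)\le\frac1{S_N}\min_y\Big\{\sum_{k=1}^N\alpha_k\ell_k(y)+\frac12\|y\|_2^2\Big\},\qquad f(\tilde y^N)-f_*\le\frac{2LR^2}{N(N+3)}.$$
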